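# The Leakiest Pair: A Moving Target for Bayes Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes security of a mechanism is determined by its two leakiest secrets, so an analyst who knows them can ignore all the others. We ask how this pair depends on the number $k$ of outputs the adversary observes. We show that i) every infinite sequence of pairs, and even of complete rankings of the pairs, is produced by some channel with countably many outputs; ii) a $3\times3$ channel can already switch forever; iii) for any fixed number $n\ge3$ of secrets, prescribing the first $K$ terms takes $\Theta(\sqrt{K/\log K})$ outputs in the worst case; and iv) an analyst who commits to the best $s$ secrets for all $k\le K$ underestimates the advantage by a worst-case factor $\Theta(K^{1/(4s)})$, which is $\Theta(K^{1/8})$ for a single pair.

The first result comes from an exact inverse theorem: near a pair of geometric distributions, the Bayes errors for $k=1,2,\dots$ samples can be perturbed independently of one another.

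## I. Introduction

A worst-case security metric is easiest to use when its worst case can be located. Chatzikokolakis, Cherubin, Palamidessi and Troncoso [1] locate it for *Bayes security*, the smallest ratio between an optimal adversary's error with and without access to a mechanism's output. The minimizing prior is uniform on two secrets, the *leakiest pair*. They suggest identifying this pair from domain knowledge, for example as the smallest and largest pages in website fingerprinting, and measuring only that pair.

**Few observations.** An adversary often sees several outputs for the same secret, and a leakiest pair for one observation need not be a leakiest pair for two [1, Prop. 1]. The example in [1] involves a tie: its second and fourth secrets form a leakiest pair for every number of observations. Strict reversals between one and two observations go back to Cover [2].

**Many observations.** At the other extreme, Chernoff's theorem [3] gives the exponential rate at which each pair becomes distinguishable. If one pair has a strictly better rate than all others, it is eventually the leakiest. The theorem does not say what happens earlier, or when rates coincide.

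**The whole sequence.** We study the leakiest pair as a function of the number of observations. Which sequences of pairs can a mechanism produce, how large must the mechanism be, and what does it cost to ignore the changes? Our contributions are the following.

- ✓ Every infinite sequence occurs. Arbitrary switching is possible even when the Bayes security is close to 1 (Section III).
- ✓ We find the smallest size of a channel whose leakiest pair never settles, and the order of the number of outputs needed to realize every sequence of length $K$ (Section IV).
- ✓ We determine, up to absolute constants, the loss from auditing a fixed set of secrets (Section V).

Section VI discusses earlier work. The main proofs are in the appendix.

## II. Preliminaries

A channel $\mathcal C$ assigns to each of $n\ge2$ secrets $a$ a distribution $\mathcal C_a$ on a finite or countable output set. We write $\mathbb N=\{0,1,\dots\}$, and $N=\binom n2$ for the number of pairs. For finite measures $P,Q$ on a countable set, define the *overlap*
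$$\omega_k(P,Q)=\sum_{o_1,\dots,o_k}\min\Big\{\prod_iP(o_i),\ \prod_iQ(o_i)\Big\}.$$

**Bayes security.** For a pair $e=\{a,b\}$, let
$$\beta_k(e)=\omega_k(\mathcal C_a,\mathcal C_b),\qquad \alpha_k(e)=1-\beta_k(e).$$
The quantity $\alpha_k(e)$ is the total variation distance between the two $k$-fold products, that is, the optimal advantage. In particular, $\alpha_k$ is a pseudometric on the secrets. By [1, Thms. 1 and 2], the Bayes security of the $k$-fold parallel composition is
$$\beta^*(\mathcal C\|\cdots\|\mathcal C)=\min_e\beta_k(e).$$
For countable outputs we take this formula as the definition. We write $\alpha_k^*=\max_e\alpha_k(e)$.

**Rankings.** A *ranking* is a bijection $\sigma$ from the pairs to $\{1,\dots,N\}$. A channel *has ranking $\sigma$ at $k$* if $\sigma(e)<\sigma(e')$ implies $\beta_k(e)<\beta_k(e')$. The pair of rank 1 is then the unique leakiest pair.

**Composition bounds.** The advantage is nondecreasing in $k$. For positive integers $j,k$,
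$$\beta_{jk}(e)\ge\beta_k(e)^j,\qquad\text{hence}\qquad \alpha_{jk}(e)\le j\,\alpha_k(e),\tag{1}$$
because a minimum of products is at least the product of the minima [1, Thm. 3]. Kontorovich's tensorization bound [4] gives an absolute constant $c_0\in(0,1)$ such that
$$\alpha_{jk}(e)\ge c_0\min\{1,\sqrt j\,\alpha_k(e)\}.\tag{2}$$

**Assembling a channel.** The following lemma lets us design each pair separately.

**Lemma 1.** *For each pair $e$, let $P_e,Q_e$ be finite measures on a countable set $\mathbb O_e$. There are $\lambda>0$ and a channel with $n+\sum_e|\mathbb O_e|$ outputs such that $\beta_k(e)=\lambda^k\omega_k(P_e,Q_e)$ for all $e$ and $k$.*

*Proof.* Make the sets $\mathbb O_e$ disjoint. For $e=\{a,b\}$ with $a<b$, give row $a$ the entries $\lambda P_e$ on $\mathbb O_e$, row $b$ the entries $\lambda Q_e$, and all other rows zeros. For small $\lambda$ each row has mass at most 1, and we put its remaining mass on a private output. Rows $a$ and $b$ can both be positive only on $\mathbb O_e$. ∎

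## III. Every sequence of rankings occurs

One might expect the ranking at $k$ to constrain the ranking at $k+1$, or at multiples of $k$. There is no such constraint.

**Theorem 1.** *Let $n\ge3$, and let $\sigma_1,\sigma_2,\dots$ be any infinite sequence of rankings. There is a channel with $n$ secrets and countably many outputs that has ranking $\sigma_k$ at $k$, for every $k\ge1$.*

The difficulty is that an adjustment made for one value of $k$ normally affects all later values. We control them all at once. Fix $p\in(\frac12,1)$, put $q=1-p$, and consider the geometric distributions
$$P^0(j)=qp^j,\qquad Q^0(j)=pq^j\qquad(j\in\mathbb N).$$

**Theorem 2.** *For every $\tau\in(0,1)$ there is $\delta>0$ with the following property. For every real sequence with $|d_k|\le\delta\,(pq/40)^k$, there are distributions $P,Q$ on $\mathbb N$ such that*
$$\omega_k(P,Q)=\omega_k(P^0,Q^0)+d_k\qquad\text{for all }k\ge1,$$
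*and $P(j)/P^0(j)=Q(j)/Q^0(j)\in[1-\tau,1+\tau]$ for all $j$.*

The proof has two steps:

1. For pairs with the same likelihood ratios as $(P^0,Q^0)$, Lagrange inversion expresses all the overlaps through one analytic function.
2. The prescribed perturbation becomes a change of variable close to the identity. It fixes the points that govern total mass and tail decay, so it produces probability distributions again.

The channels of Lemma 1 contain many zeros and are not very secure. Arbitrary switching does not require weak security.

**Corollary 1.** *Let $n\ge3$, $\varepsilon>0$, and $i_1,i_2,\dots\in\{1,\dots,n-1\}$. There is a channel on the secrets $\{0,\dots,n-1\}$, with countably many outputs and $\beta^*(\mathcal C)\ge1-\varepsilon$, whose unique leakiest pair at every $k$ is $\{0,i_k\}$.*

**Discussion.** Theorem 2 is informative even for two secrets. Taking a single nonzero $d_k$ shows that knowing the Bayes security exactly for every number of observations except one need not determine the missing value.

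## IV. Channels with finitely many outputs

### A. A pair that never settles

With two secrets there is only one pair. With two outputs, the two extreme rows form a leakiest pair for every $k$: optimal tests are thresholds on a binomial count, and binomial tails are monotone in the parameter. The next size already allows perpetual switching.

**Proposition 1.** *There is a $3\times3$ channel with positive entries whose unique leakiest pair is $\{1,2\}$ for all large odd $k$ and $\{1,3\}$ for all large even $k$.*

### B. How many outputs are needed

Let $m_n(K)$ be the least $m$ such that every sequence of rankings $\sigma_1,\dots,\sigma_K$ is realized at $k=1,\dots,K$ by some channel with $n$ secrets and at most $m$ outputs. Counting matrix entries suggests that $m_n(K)$ is about linear in $K$. It is much smaller.

**Theorem 3.** *For every fixed $n\ge3$,*
$$m_n(K)=\Theta\big(\sqrt{K/\log K}\big).$$
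*The lower bound holds even if only the unique leakiest pair is prescribed at each $k$.*

The construction splits an output into two with slightly different likelihood ratios. This helps the adversary only on transcripts that were previously an exact tie. The lengths of tied transcripts are governed by a system of integer linear equations, with one unknown per output. Such a system can look up any of about $m^2\log m$ stored bits using $m$ unknowns.

**Discussion.** For fixed $n$ and $m$, our proof shows that only polynomially many sequences of length $K$ occur. A uniformly random infinite sequence is therefore almost surely not realized by any finite channel. Infinitely many outputs are necessary in Theorem 1.

## V. Auditing a fixed set of secrets

The rankings in Theorems 1 and 3 are decided by very small margins. We now consider changes large enough to mislead an analyst.

The leakiest pair for one observation can be a poor choice. For $\theta=1/K$, take the rows
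$$\Big(\tfrac{1+\theta}2,\tfrac{1-\theta}2,0\Big),\qquad\Big(\tfrac{1-\theta}2,\tfrac{1+\theta}2,0\Big),\qquad\Big(\tfrac12-\tfrac\theta4,\tfrac12-\tfrac\theta4,\tfrac\theta2\Big).$$
The first two are leakiest at $k=1$. At $k=K$ their advantage is $O(K^{-1/2})$, while the third output gives the other pairs a constant advantage.

A well-chosen pair does much better. For a set $S$ of secrets, let $\alpha_k(S)$ be the largest advantage of a pair within $S$.

**Theorem 4.** *There is an absolute constant $c_1$ such that, for all integers $s\ge2$ and $K\ge1$:*

1. *Every channel has a set $S$ of at most $s$ secrets with $\alpha_k^*\le c_1K^{1/(4s)}\alpha_k(S)$ for all $k\le K$.*
2. *For every $\varepsilon>0$ there is a finite $\varepsilon$-locally differentially private channel with $s+1$ distinct rows such that every set $S$ of $s$ secrets has $\alpha_k^*\ge\frac1{10}K^{1/(4s)}\alpha_k(S)$ for some $k\le K$.*

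**Discussion.** In the worst case, the best fixed pair loses a factor $\Theta(K^{1/8})$. For a sufficiently large constant loss, $\Theta(\log K)$ secrets are necessary and sufficient. Neither bound depends on the size of the channel. The proof of the upper bound selects $S$ from the pairwise advantages at $s$ geometrically spaced values of $k$.

## VI. Relation with other results

**Orderings of Bayes errors.** Cover [2] gave two experiments whose order reverses when each is repeated. Harrow et al. [5] give a similar example for channel inputs. Cover and Van Campenhout [6] showed that the Bayes errors of the subsets of a finite collection of measurements can have any order compatible with inclusion. They are free to design different, dependent measurements. Theorem 1 uses independent copies of one measurement and meets infinitely many constraints.

**Large samples.** Mu et al. [7] characterize, for generic experiments, eventual dominance in all decision problems. The closest analogue of Theorem 1 that we know is due to Buhler, Graham and Hales [8]. They construct dice for which every tournament appears as the win relation for *some* number of rolls. We prescribe the outcome at *every* number of observations. Proposition 1, like their construction, exploits lattice effects. It is an application of the Bahadur–Rao estimate [9].

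**Techniques.** Identity (3) below is a special case of Spitzer's identity [10] for walks that descend by single steps. Our contribution is to invert it within the class of probability distributions. Geroldinger and Schmid [11] realize every finite nonempty set of integers greater than 1 as a set of factorization lengths. Lemma 2 is a quantitative statement in that spirit. Its table lookup and its order of magnitude parallel the threshold-circuit synthesis of Nechiporuk and Lupanov [12]. The lower bound in Theorem 3 uses the sign-counting method of Warren [13] and of Goldberg and Jerrum [14].

## VII. Discussion and conclusions

The two most vulnerable secrets depend on the number of observations, and the dependence can be arbitrary. An exact evaluation should therefore identify them for the intended number of observations. For an evaluation up to a constant factor in advantage, logarithmically many secrets cover the whole horizon.

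**Further extensions.** We have not optimized the margins in Theorem 1 or the dependence on $n$ in Theorem 3. We also do not know whether Theorem 1 holds for channels with bounded likelihood ratios.

## Appendix

### A. Proofs of Section III

**Proof of Theorem 2.**

*Step 1: a generating function.* Let $\phi(u)=\sum_j\phi_ju^j$ have bounded positive coefficients and satisfy $\phi(p)=p$ and $\phi(q)=q$. Then
$$P(j)=\phi_jp^{j-1},\qquad Q(j)=\phi_jq^{j-1}$$
are probability distributions. The choice $\phi^0(u)=pq/(1-u)$ gives $(P^0,Q^0)$.

A word $(j_1,\dots,j_k)$ is more likely under $Q$ than under $P$ exactly when $j_1+\dots+j_k<k$. Hence
$$1-\omega_k(P,Q)=\sum_{i=1}^k(q^{-i}-p^{-i})\,[u^{k-i}]\phi(u)^k.$$
Let $h$ be the local inverse of $u/\phi(u)$ at 0. Lagrange inversion states that $[z^k]h(z)^i=\frac ik[u^{k-i}]\phi(u)^k$. Therefore, near $z=0$,
$$\sum_{k\ge1}\big(1-\omega_k(P,Q)\big)\frac{z^k}k=\log\mu(h(z)),\qquad\mu(u)=\frac{1-u/p}{1-u/q}.\tag{3}$$

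Let $h^0$ be the local inverse at 0 of $Z(u)=u/\phi^0(u)=u(1-u)/(pq)$, and put $D(z)=-\sum_kd_kz^k/k$. By (3), it suffices to find $\phi$ as above with $|\phi_j/(pq)-1|\le\tau$ for all $j$ and
$$\mu(h(z))=\exp(D(z))\,\mu(h^0(z)).\tag{4}$$

*Step 2: a change of variable.* On $|u|\le4$ we have $|Z(u)|\le20/(pq)$. Thus $D\circ Z$ is holomorphic near this disc and bounded on it by $\delta\sum_k2^{-k}=\delta$. Put $E=\exp(D\circ Z)$ and
$$g(u)=u+\frac{(E(u)-1)(p-u)(q-u)}{p-q+(E(u)-1)(p-u)}.$$
For small $\delta$, the function $g$ is holomorphic near the disc, real on the real axis, and satisfies $|g(u)-u|=O(\delta)$. Here and below, constants depend only on $p$. Substitution gives
$$\mu(g(u))=E(u)\,\mu(u).\tag{5}$$
The map $g$ fixes $p$ and $q$. It also fixes 0 and 1, because $Z(0)=Z(1)=0$.

Take $\delta$ so small that $|g(u)-u|<1$ on the disc. By Rouché's theorem, for each $|v|<3$ the equation $g(u)=v$ has exactly one solution $f(v)$ in $|u|<4$, and this solution is simple. So $f$ is holomorphic and injective, and $|f(v)-v|=O(\delta)$. By uniqueness, $f$ is real on the real axis and fixes $0,q,p,1$. Define
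$$\phi(u)=\frac u{Z(f(u))}=\frac{pq}{1-u}\,\psi(u),\qquad\psi(u)=\frac{u(1-u)}{f(u)(1-f(u))}.$$

Since $f$ is injective and fixes 0 and 1, the denominator of $\psi$ has only two zeros, both simple, at 0 and 1. Thus $\psi$ is holomorphic on $|u|<3$, with real Taylor coefficients. On $|u|=2$ we have $|\psi-1|=O(\delta)$, so Cauchy's estimate gives $|[u^i](\psi-1)|=O(\delta2^{-i})$. Consequently,
$$\phi_j=pq\sum_{i\le j}[u^i]\psi=pq\,(1+O(\delta))$$
uniformly in $j$. For small $\delta$ this is the required bound, and it implies positivity. Also $\phi(p)=p$ and $\phi(q)=q$, because $Z(p)=Z(q)=1$.

Finally, $u/\phi(u)=Z(f(u))$ has local inverse $h=g\circ h^0$. Evaluating (5) at $u=h^0(z)$ gives (4). ∎

**Proof of Theorem 1.** Fix $p=2/3$ and $\tau=1/2$. For each pair $e$, apply Theorem 2 with $d_k=\delta(pq/40)^k\sigma_k(e)/N$ to obtain $P_e,Q_e$. For every $k$, the overlap $\omega_k(P_e,Q_e)$ is strictly increasing in $\sigma_k(e)$. Lemma 1 gives the channel. ∎

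**Proof of Corollary 1.** Choose $p>\frac12$ with $2q>1-\varepsilon$. Note that $\omega_1(P^0,Q^0)=2q$ and that $H=\sum_j\sqrt{P^0(j)Q^0(j)}<1$. Choose $\tau$ with
$$(1+\tau)H<1-\tau,\qquad 2q(1-\tau)\ge1-\varepsilon.$$
For $1\le i<n$, let $(P_i,Q_i)$ be given by Theorem 2 with $d_k=-\delta(pq/40)^k$ if $i_k=i$, and $d_k=0$ otherwise.

Let $\mathcal C_0$ be a coupling of $P_1,\dots,P_{n-1}$ on $\mathbb N^{n-1}$ that gives each point $(j,\dots,j)$ mass at least $(1-\tau)P^0(j)$. To obtain one, assign these masses first and couple the remainders arbitrarily. Set
$$\mathcal C_i(j_1,\dots,j_{n-1})=\mathcal C_0(j_1,\dots,j_{n-1})\,(q/p)^{j_i-1}.$$
This is a distribution with $i$-th marginal $Q_i$. Its likelihood ratio with respect to $\mathcal C_0$ depends only on $j_i$, so $\beta_k(\{0,i\})=\omega_k(P_i,Q_i)$. Among these pairs, $\{0,i_k\}$ is the unique leakiest.

The inequality $\min(x,y)\le\sqrt{xy}$ gives $\beta_k(\{0,i\})\le((1+\tau)H)^k$. On the other hand, every $\mathcal C_i$ with $i\ge1$ gives $(j,\dots,j)$ mass at least $(1-\tau)Q^0(j)$. By (1), pairs not containing 0 have $\beta_k\ge(1-\tau)^k$, so they are never leakiest. Finally, $\beta^*(\mathcal C)=\min_i\omega_1(P_i,Q_i)\ge2q(1-\tau)$. ∎

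### B. Proof of Proposition 1

For distinct positive distributions $P,Q$ on a finite set, let $\xi\in(0,1)$ minimize $\sum_oP(o)^\xi Q(o)^{1-\xi}$, and let $\rho(P,Q)$ be the minimum. Let $v$ be the variance of $\log(P/Q)$ under the distribution proportional to $P^\xi Q^{1-\xi}$. The minimized function has positive second derivative, so $\xi,\rho,v$ depend smoothly on $(P,Q)$. If the values of $\log(P/Q)$ lie in no arithmetic progression, the Bahadur–Rao theorem [9], applied to the two error probabilities, gives
$$\sqrt{2\pi k}\,\rho^{-k}\omega_k(P,Q)\longrightarrow\frac1{\xi(1-\xi)\sqrt v}.\tag{6}$$

Take
$$\mathcal C_1=(\tfrac13,\tfrac13,\tfrac13),\qquad\mathcal C_2=(\tfrac23,\tfrac16,\tfrac16),\qquad\mathcal C_3=(1-2y,\ y+t,\ y-t).$$
The first two rows have $\xi=\frac12$, $v=(\log2)^2$ and $\rho=\rho_0:=2\sqrt2/3$. Directly,
$$\beta_k(\{1,2\})=\rho_0^k\sum_j\binom kj2^{-k}\,2^{-|j-k/2|}.$$
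By Stirling's formula and dominated convergence, $\sqrt{2\pi k}\,\rho_0^{-k}\beta_k(\{1,2\})$ tends to 6 along even $k$ and to $4\sqrt2$ along odd $k$.

At $(y,t)=(\frac16,0)$ we have $\partial_y\rho(\mathcal C_1,\mathcal C_3)=1/\sqrt2\ne0$. The implicit function theorem gives a smooth $y(t)$, with $y(0)=\frac16$, along which $\rho(\mathcal C_1,\mathcal C_3)=\rho_0$. Along this curve, the ratio
$$\log\frac{y+t}{y-t}\Big/\log\frac{1-2y}{y+t}$$
is continuous near $t=0$ and vanishes only there. It is therefore irrational for arbitrarily small $t>0$. For such $t$, (6) applies to $\{1,3\}$, and its limit approaches $4/\log2$ as $t\to0$. Since
$$4\sqrt2<4/\log2<6,$$
the pairs $\{1,2\}$ and $\{1,3\}$ alternate as claimed when $t$ is small enough. For small $t$ we also have $\beta_1(\{2,3\})>\rho_0$, so (1) excludes the third pair for large $k$. ∎

### C. Proof of Theorem 3

A *gadget* is a system $\sum_ox_o\mathbf a_o=\mathbf t$, with integer vectors $\mathbf a_o,\mathbf t$ and finitely many unknowns $x_o\in\mathbb N$, whose homogeneous version has only the zero solution in $\mathbb N$. Its *length set* is the set of values of $\sum_ox_o$ over all solutions. For example, the gadget $x=j$ has length set $\{j\}$.

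**Lemma 2.** *For all large $J$, every $A\subseteq\{J,\dots,2J-1\}$ is the length set of a gadget with $O(\sqrt{J/\log J})$ unknowns.*

*Proof.* Let $B=\lfloor\frac14\log_2J\rfloor$ and $M=\lceil\sqrt{J/B}\rceil$. The numbers
$$j(u,v,w)=J+MBu+Bv+w\qquad(0\le u,v<M,\ \ 0\le w<B)$$
cover $\{J,\dots,2J-1\}$. Let $T_{uv}$ be the $B$-bit integer whose bit $w$ is 1 exactly when $j(u,v,w)\in A$.

Use the $4M+3B+1$ unknowns $x_u,y_v,s_v^+,s_v^-,z_w,c_w,\bar c_w,x_*$, and abbreviate $T=\sum_w2^w(z_w+c_w)$. The equations are
$$\sum_ux_u=\sum_vy_v=\sum_wz_w=1,\qquad z_w+c_w+\bar c_w=1\quad\text{for all }w,\tag{7}$$
$$s_v^\pm=2^B(1-y_v)\pm\Big(T-\sum_uT_{uv}x_u\Big)\quad\text{for all }v,\tag{8}$$
$$\text{sum of all unknowns}=J+MB\sum_uux_u+B\sum_vvy_v+\sum_wwz_w.\tag{9}$$
In the homogeneous version, (7), (8) and (9) successively force all unknowns to vanish.

In any solution, (7) selects one triple $(u,v,w)$ and makes $T$ a $B$-bit integer whose bit $w$ is 1. For the selected $v$, (8) gives $s_v^+=-s_v^-$. Both are nonnegative, so $T=T_{uv}$. Hence $j(u,v,w)\in A$, and by (9) this number is the length of the solution.

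Conversely, let $j(u,v,w)\in A$. Select this triple, and choose the remaining unknowns in (7) so that $T=T_{uv}$. Equation (8) then defines nonnegative integers, since two $B$-bit integers differ by less than $2^B$. The unknowns other than $x_*$ sum to $2+B+2^{B+1}(M-1)$, which is at most $J$ for large $J$. So (9) has a solution $x_*\ge0$. ∎

**Upper bound.** Fix a large power of two $J_0$. Partition $\{0,\dots,K-1\}$ into blocks: singletons below $J_0$, and intersections with dyadic intervals $[J,2J)$ from $J_0$ on. For each pair $e$, rank $r$ and block $I$ for which the set
$$\{j\in I:\sigma_{j+1}(e)=r\}$$
is nonempty, take a gadget $g=(e,r,I)$ with this length set. Summing Lemma 2 over the blocks, the total number of unknowns and gadgets is $O(N^2\sqrt{K/\log K})$.

Place the gadgets' equations in disjoint coordinates of one lattice $\mathbb Z^d$, and write $\mathbf t_g$ for the right-hand side of $g$. Let $L(\mathbf a)=\prod_ip_i^{a_i}$, where $p_1,\dots,p_d$ are distinct primes. Then $L$ turns sums into products, and $L(\mathbf a)=1$ only for $\mathbf a=0$.

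Form an alphabet with one letter $o$ of value $L(\mathbf a_o)$ for each unknown, and one *target* letter $g$ of value $L(-\mathbf t_g)$ for each gadget. The value $L(W)$ of a word is the product of the values of its letters. Let $\nu_{k,g}$ count the words of length $k$ and value 1 that contain $g$ once and no other target. In such a word, the letter counts solve gadget $g$ and the homogeneous versions of all other gadgets. Hence
$$\nu_{k,g}>0\iff k-1\text{ belongs to the length set of }g.\tag{10}$$

Choose $\Lambda$ larger than every $\nu_{k,g}$ with $k\le K$. Put $\gamma_{e,g}=\Lambda^{-r}$ if $g$ has the form $(e,r,I)$, and $\gamma_{e,g}=0$ if $g$ belongs to another pair. Split each target into two outputs $g^+,g^-$. For $\eta,\delta\in(0,1)$ define
$$Q_e(o)=1,\qquad P_e(o)=L(\mathbf a_o),$$
$$Q_e(g^\pm)=\eta,\qquad P_e(g^\pm)=\eta\,L(-\mathbf t_g)\,(1\pm\delta\gamma_{e,g}).$$

Group the terms of $\omega_k(P_e,Q_e)$ by the word $W$ obtained by erasing signs. If the targets of $W$ are $g_1,\dots,g_h$, listed with multiplicity, its contribution is
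$$\eta^h\sum_{\zeta\in\{\pm1\}^h}\min\Big\{1,\ L(W)\prod_{i=1}^h(1+\zeta_i\delta\gamma_{e,g_i})\Big\}.$$
There are finitely many words of length at most $K$. Fix $\delta$ so small that, whenever $L(W)\ne1$, the second argument of the minimum stays on the same side of 1 as $L(W)$. There are three cases:

- If $L(W)\ne1$ or $h=0$, the contribution is $(2\eta)^h\min\{1,L(W)\}$, independently of $e$.
- If $L(W)=1$ and $h=1$, it is $2\eta-\eta\delta\gamma_{e,g_1}$.
- If $L(W)=1$ and $h\ge2$, it is $O(\eta^2)$ as $\eta\to0$.

By (10), for each $k\le K$ exactly one gadget $g$ belonging to $e$ has $\nu_{k,g}>0$, and its rank is $\sigma_k(e)$. Therefore
$$\omega_k(P_e,Q_e)=b_k(\eta)-\eta\delta\,\nu_{k,g}\Lambda^{-\sigma_k(e)}+O(\eta^2),$$
where $b_k(\eta)$ does not depend on $e$. Since $1\le\nu_{k,g}<\Lambda$, the coefficient $\nu_{k,g}\Lambda^{-\sigma_k(e)}$ strictly decreases with the rank. For small $\eta$, the overlaps thus have the prescribed order at every $k\le K$. Lemma 1 gives a channel with $O(N^3\sqrt{K/\log K})$ outputs.

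**Lower bound.** We use the following consequence of Warren's theorem [13], [14]: $R\ge1$ real polynomials of degree at most $d\ge1$ in $V$ variables take at most $(22dR)^V$ sign patterns in $\{-,0,+\}^R$.

Regard the $nm$ entries of a channel as variables, padding with zero columns if necessary. Consider the polynomials
$$\prod_o\mathcal C_a(o)^{t_o}-\prod_o\mathcal C_b(o)^{t_o}\qquad\Big(a<b,\ \ t\in\mathbb N^m,\ \ \sum_ot_o\le K\Big).$$
There are at most $n^2(K+1)^m$ of them. Once their signs are fixed, each $\beta_k(e)$ with $k\le K$ is a fixed polynomial of degree at most $K$. The rankings are then determined by the signs of at most $n^4K$ differences of these polynomials. The number of realizable sequences is thus at most
$$\big(22Kn^2(K+1)^m\big)^{nm}\big(22K^2n^4\big)^{nm}=\exp\big(O_n(m^2\log K)\big).$$
There are $N^K\ge3^K$ sequences of leakiest pairs. Realizing all of them requires $m=\Omega_n(\sqrt{K/\log K})$. ∎

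### D. Proof of Theorem 4

**Lemma 3.** *Given $s\ge2$ pseudometrics on a finite set, some subset of at most $s$ points has at least one third of the full diameter in each of them.*

*Proof.* Discard pseudometrics of diameter zero, and scale the others to diameter 1. If at most one remains, two points suffice.

Otherwise, we first find a pair at distance at least $\frac13$ in both $d_1$ and $d_2$. Suppose there is none, and let $d_1(a,b)=1$. Then $d_2(a,b)<\frac13$. Every point is at $d_1$-distance at least $\frac12$ from $a$ or from $b$, and so is at $d_2$-distance less than $\frac13$ from that point. The $d_2$-diameter is then less than 1, a contradiction.

For each remaining pseudometric, add a point at distance at least $\frac12$ from an already chosen point. One exists by the triangle inequality. ∎

**Lemma 4.** *Suppose that $\alpha_l(e)\ge\alpha_l^*/3$, and that $k\ge l$ or $\alpha_l^*<c_0$. With $x=\max\{k/l,\,l/k\}$, we have $\alpha_k(e)\ge c_0\alpha_k^*/(6\sqrt x)$.*

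*Proof.* Let $j=\lfloor x\rfloor$, so that $j\le x\le2j$. If $k\ge l$, then (1) gives $\alpha_l(e)\ge\alpha_k^*/(6j)$. By (2),
$$\alpha_k(e)\ge\alpha_{jl}(e)\ge c_0\alpha_k^*/(6\sqrt j).$$

If $k<l$, then (2) gives $c_0>\alpha_l^*\ge c_0\min\{1,\sqrt j\,\alpha_k^*\}$. Hence $\alpha_l^*\ge c_0\sqrt j\,\alpha_k^*$. By (1),
$$\alpha_k(e)\ge\alpha_l(e)/(2j)\ge c_0\alpha_k^*/(6\sqrt j).\qquad∎$$

**Upper bound.** Let $K'$ be the largest $k\le K$ with $\alpha_k^*<c_0$, or $K'=1$ if there is none. Put
$$l_i=\big\lceil (K')^{(2i-1)/(2s)}\big\rceil\qquad(1\le i\le s),$$
and let $S$ be given by Lemma 3 for $\alpha_{l_1},\dots,\alpha_{l_s}$.

Every $k\le K'$ is within a factor $2K^{1/(2s)}$ of some $l_i\le K'$. If $k<l_i$, then $K'>1$, and so $\alpha^*_{l_i}<c_0$. Lemma 4 therefore applies and gives
$$\alpha_k^*\le(6\sqrt2/c_0)\,K^{1/(4s)}\,\alpha_k(S)\qquad(k\le K').$$

If $K'<k\le K$, then $c_0\le\alpha^*_{K'+1}\le2\alpha^*_{K'}$ by (1). Thus $\alpha_k^*\le1\le(2/c_0)\alpha^*_{K'}$. Since $\alpha_k(S)\ge\alpha_{K'}(S)$, the claim holds with $c_1=12\sqrt2/c_0^2$.

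**Lower bound.** Let $G=\lfloor K^{1/s}\rfloor$. For $0\le i\le s$, put $k_i=G^i$ and $\theta_i=\theta\,(k_i/K)^{3/4}$, where $\theta\in(0,1)$.

The secrets are $0,\dots,s$, and the output has $s+1$ independent coordinates. Coordinate $i$ is blank with probability $1-1/k_i$, and is otherwise a bit. This bit equals 1 with probability $(1+\theta_i)/2$ under secret $i$, and is fair under every other secret. All likelihood ratios are at most $(1+\theta)/(1-\theta)$, so the channel is $\varepsilon$-locally differentially private for small $\theta$.

Let $U$ be the output distribution with all bits fair. In $k$ observations, coordinate $i$ shows $X\sim\mathrm{Bin}(k,1/k_i)$ bits. Each has relative entropy at most $\theta_i^2$ from a fair bit. Conditioning on their positions and applying Pinsker's inequality gives
$$\mathrm{tv}(\mathcal C_i^{\otimes k},U^{\otimes k})\le\theta_i\,\mathbb E\sqrt X\le\theta_i\min\big\{k/k_i,\sqrt{k/k_i}\big\}.$$
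For $k=k_j$ with $j\ne i$, the right-hand side equals $\theta_jG^{-|i-j|/4}$. If $S$ omits secret $j$, the triangle inequality thus gives
$$\alpha_{k_j}(S)\le2\theta_jG^{-1/4}.$$

On the other hand, in $k_j$ observations coordinate $j$ shows a bit with probability $1-(1-1/k_j)^{k_j}\ge\frac12$. Testing the first such bit distinguishes $j$ from any other secret with advantage at least $\theta_j/4$. Since $G\ge K^{1/s}/2$,
$$\alpha^*_{k_j}\ge\tfrac18G^{1/4}\,\alpha_{k_j}(S)\ge\tfrac1{10}K^{1/(4s)}\,\alpha_{k_j}(S).\qquad∎$$
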